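# A one-step proof of very rapid mixing for graph colourings with fewer than $2D$ colours

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dyer, Greenhill and Molloy proved that the Glauber dynamics for $k$-colourings of an $n$-vertex graph of maximum degree $D\ge 2$ mixes in $O(n\log n)$ steps when $k\ge(2-\eta)D$, with $\eta=10^{-12}$. We give a short, self-contained proof which examines a single step of the usual coupling under an explicitly weighted Hamming distance. The proof gives $\eta=10^{-3}$, and the constant in the mixing time is independent of $D$ and $k$.

## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices and maximum degree $D$, and let $C$ be a set of $k\ge1$ colours. A colouring $X:V\to C$ is *proper* if no edge has both ends of the same colour. One step of the *Glauber dynamics* picks a pair $(z,c)\in V\times C$ uniformly at random and gives $z$ the colour $c$, unless a neighbour of $z$ already has that colour. We ask how many steps are needed to produce an almost uniform proper colouring.

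Jerrum [8] bounded the mixing time by a one-step coupling, which contracts the Hamming distance when $k>2D$. An $O(n\log n)$ bound slightly below $2D$ was obtained for regular triangle-free graphs by Dyer, Goldberg, Greenhill, Jerrum and Mitzenmacher [5]. Molloy [10] obtained such a bound for general graphs at $k=2D$. Dyer, Greenhill and Molloy [6] then reached $k\ge(2-10^{-12})D$ for general graphs. They follow a coupling for $n/8$ steps and condition on up to two stopping times. Their analysis distinguishes four kinds of neighbourhood, two of which are divided further, and it relies on [8, 10] when $k\ge 2D$.

Much more is now known. Vigoda [11] proved polynomial mixing for $k>11D/6$ by way of a chain which recolours several vertices at once. His ratio was lowered in [4, 12], and spectral independence turns these results into $O(n\log n)$ bounds for the Glauber dynamics when $D$ is fixed.

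The strongest results are stated for the heat-bath version of the dynamics. Boban et al. [13] prove $O_\delta(n\log n)$ mixing for $k\ge(1+\delta)D$ and large $D$. Halldórsson and Trehan [7] prove it for $k\ge\max\{D+2,(1+\delta)D\}$, recovering a result which they attribute to Shao and Shi. Mizgerd [9] proves polynomial mixing for all $k\ge D+2$. These arguments are long, and those of [7, 13] go through approximate tensorisation of entropy.

Our contribution is a simple proof of the theorem of [6], in the following form.

**Theorem 1** *Let $G$ have $n$ vertices and maximum degree $D$, and let $k\ge(2-\eta)D$, where $\eta=10^{-3}$. Suppose that $(D,k)\ne(1,2)$. Then, for $0<\varepsilon<1$, the mixing time of the Glauber dynamics on the proper $k$-colourings of $G$ satisfies*
$$\tau(\varepsilon)\le\left\lceil 5000\,n\log(2n/\varepsilon)\right\rceil .$$

The pair $(D,k)=(1,2)$ has to be excluded from the statement in [6] as well, since the ends of a properly 2-coloured edge can never change colour.

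We use the same two savings over Jerrum's estimate as [6] does. A colour repeated around a disagreement makes that disagreement easier to remove [5]. Two adjacent disagreements which share a colour do less harm to their common neighbours [6, 10]. We build both savings into the distance, so that one step of the coupling detects them. The idea of replacing stopping times by a metric is due to Bordewich, Dyer and Karpinski [1], and weights depending on the colours near a disagreement were used for Vigoda's chain in [4, 12].

What we add is a particular weight, whose drift can be bounded in a few lines (Lemma 3), and a convexity estimate which takes the place of the classification of neighbourhoods (Lemma 4). No result from the literature is assumed.

Section 2 contains the form of path coupling that we need. Section 3 describes the coupling and the weight. The one-step calculations are in Section 4, and Theorem 1 is deduced in Section 5.

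## 2 Notation, and path coupling with weights

Let $P$ be the transition matrix of a Markov chain on a finite set $\Omega$, with stationary distribution $\pi$. The *mixing time* $\tau(\varepsilon)$ is the least $t_0$ such that $|P^t(X,A)-\pi(A)|\le\varepsilon$ for all $t\ge t_0$, all $X\in\Omega$ and all $A\subseteq\Omega$. A *coupling* of one step from $(X,Y)$ is a random pair $(X',Y')$ whose coordinates have distributions $P(X,\cdot)$ and $P(Y,\cdot)$. Logarithms are natural.

The next lemma is a version of the path coupling lemma of Bubley and Dyer [2]; see also [3]. Our distance will not be symmetric, so we include the standard proof by Lipschitz functions.

**Lemma 1** *Take a directed multigraph on $\Omega$ whose arcs have lengths in $[\frac12,2]$. Let $\rho(X,Y)$ be the length of a shortest directed path from $X$ to $Y$, and suppose that $\rho(X,Y)\le n$ for all $X,Y$. Let $\alpha>0$. Suppose that for each arc, say from $X$ to $Y$ and of length $\ell$, there is a coupling with*
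$$\mathbf E[\rho(X',Y')]\le \ell-\alpha .$$
*Then $\tau(\varepsilon)\le\lceil 2\alpha^{-1}\log(2n/\varepsilon)\rceil$.*

**Proof.** Put $\beta=1-\alpha/2$. Call $f:\Omega\to\mathbb R$ *$K$-Lipschitz* if $f(X)-f(Y)\le K\rho(X,Y)$ for all $X,Y$. For such an $f$, each arc satisfies
$$Pf(X)-Pf(Y)=\mathbf E[f(X')-f(Y')]\le K(\ell-\alpha)\le K\beta\ell .$$
Summing along a shortest path shows that $Pf$ is $K\beta$-Lipschitz. The indicator function of a set $A$ is 2-Lipschitz, so $|P^t(X,A)-P^t(Y,A)|\le 2n\beta^t\le 2ne^{-\alpha t/2}$ for all $X,Y$. Now average over $Y$ with respect to $\pi$. □

## 3 Preliminary results

From now on we assume the hypotheses of Theorem 1. They give
$$2D-k\le k/1999,\qquad D\le 0.501k. \tag{1}$$

As usual, we run the dynamics on the set $\Omega=C^V$ of all colourings, proper or not. Proper colourings exist because $k>D$. They form a closed set on which $P$ is symmetric, so the uniform distribution $\pi$ on them is stationary. It is therefore enough to bound the mixing time on $\Omega$.

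Write $N(v)$ for the neighbourhood of $v$, and put $d(v)=|N(v)|$. For an edge $uv$, put $r_{uv}=|N(u)\cap N(v)|$. The set of colours which $u$ would accept in $X$ is
$$L_X(u)=C\setminus X(N(u)),$$
and $|L_X(u)|\ge k-D$. Let $X\oplus Y$ be the set of vertices at which $X$ and $Y$ disagree, and let $H(X,Y)=|X\oplus Y|$ be the Hamming distance.

We use Jerrum's coupling [8]. Fix $X$ and $Y$. For each vertex $z$, pair off colours of $L_X(z)\setminus L_Y(z)$ with colours of $L_Y(z)\setminus L_X(z)$ until one of these sets is exhausted. Choose $(z,c)$ uniformly. Propose $(z,c)$ in $X$ and $(z,c')$ in $Y$, where $c'$ is the partner of $c$ if it has one, and $c'=c$ otherwise.

Call the choice $(z,c)$ *bad* if $c\in L_X(z)\setminus L_Y(z)$ or $c'\in L_Y(z)\setminus L_X(z)$. After any other choice, either both copies accept $c$ or both reject their proposals. The number of bad choices at $z$ is
$$b(z)=\max\{|L_X(z)\setminus L_Y(z)|,\ |L_Y(z)\setminus L_X(z)|\}.$$
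Each colour in $L_X(z)\setminus L_Y(z)$ equals $Y(y)$ for some $y\in N(z)\cap(X\oplus Y)$, and the same holds with $X$ and $Y$ exchanged. Hence
$$b(z)\le |N(z)\cap(X\oplus Y)|. \tag{2}$$

**Lemma 2** *Define*
$$H^*=H(X,Y)+\mathbf 1[(z,c)\text{ is bad}]-\mathbf 1[z\in X\oplus Y\text{ and }c\in L_X(z)].$$
*Then $H(X',Y')\le H^*$, and*
$$kn\big(\mathbf E[H^*]-H(X,Y)\big)=\sum_{y\in V}b(y)-\sum_{y\in X\oplus Y}|L_X(y)|.$$

**Proof.** Only a bad choice can create a disagreement. If $z\in X\oplus Y$ and $c\in L_X(z)$, then none is created, and the one at $z$ is removed unless the choice is bad. This proves the inequality. The identity follows by counting choices. □

Next we define the weight. For a vertex $v$ and a colouring $X$, let
$$R=d(v)-|X(N(v))|,\qquad S=\sum_{(u,w)}\mathbf 1[X(w)\in L_X(u)],\qquad T=\sum_{(u,w)}|L_X(u)\cap L_X(w)|,$$
where both sums run over ordered pairs of distinct, non-adjacent vertices $u,w\in N(v)$.

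Thus $R$ counts repetitions of colours around $v$, and
$$|L_X(v)|=k-d(v)+R. \tag{3}$$
The quantity $S$ counts ways to make two neighbours of $v$ agree in one move, and $T$ counts ways to do so in two moves. These three quantities correspond to three separate cases in [6]. Here they are handled together, because $T$ drives $S$ upwards and $S$ drives $R$ upwards. Put
$$\varphi_v(X)=\frac{R}{4k}+\frac{S}{12k^2}.$$
Since $d(v)\le k$, we have $0\le\varphi_v(X)\le\frac13$.

**Lemma 3** *Let $X'$ be obtained from $X$ by one step, in which the vertex $z$ is chosen. Then*
$$kn\Big(\mathbf E\big[\varphi_v(X')\mathbf 1[z\ne v]\big]-\varphi_v(X)\Big)\ \ge\ \frac{T}{12k^2}-R .$$

**Proof.** Write $L=L_X$, and let $X^{y,c}$ be $X$ with the vertex $y$ recoloured $c$. For a function $F$ on $\Omega$, put
$$\partial F=kn\Big(\mathbf E\big[F(X')\mathbf 1[z\ne v]\big]-F(X)\Big)=-kF(X)+\sum_{y\ne v}\ \sum_{c\in L(y)}\big(F(X^{y,c})-F(X)\big).$$
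The lemma follows by linearity from the two inequalities
$$\partial R\ge S-4kR,\qquad \partial S\ge T-3kS, \tag{4}$$
since the terms in $S$ cancel.

For the first, let $u\in N(v)$ and put $A_u=X(N(v)\setminus\{u\})$. Recolouring $u$ with $c$ changes $R$ by $\mathbf 1[c\in A_u]-\mathbf 1[X(u)\in A_u]$. At most $2R$ vertices $u\in N(v)$ have $X(u)\in A_u$, so
$$\partial R\ge-3kR+\sum_{u\in N(v)}|L(u)\cap A_u| .$$
Every set $W\subseteq N(v)$ carries at least $|W|-R$ distinct colours. Apply this to $W=\{w\in N(v)\setminus\{u\}:X(w)\in L(u)\}$, whose set of colours is $L(u)\cap A_u$. Summing over $u$ shows that the last sum is at least $S-d(v)R\ge S-kR$, as required.

For the second, consider one term $I=\mathbf 1[X(w)\in L(u)]$ of $S$. Recolouring $w$ does not alter $L(u)$, since $u$ and $w$ are non-adjacent. So the moves at $w$ contribute at least $|L(u)\cap L(w)|-kI$ to $\partial I$. Any other move can decrease $I$ only if $I=1$ and the move gives the colour $X(w)$ to a neighbour of $u$. There are at most $D\le k$ such moves. Including the term $-kI$ from the definition of $\partial$, we get
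$$\partial I\ge|L(u)\cap L(w)|-3kI .$$
Summing over $(u,w)$ completes the proof of (4). □

The last lemma says that a vertex of high degree either has large $T$ or lies in many triangles.

**Lemma 4** *If $d(v)>0.49k$, then every colouring $X$ satisfies*
$$T+k\sum_{u\in N(v)}r_{uv}\ \ge\ 0.012\,k^3 .$$

**Proof.** Here $D\ge1$, and $D=1$ would force the excluded value $k=2$. So $D\ge2$ and $k\ge4$.

Let $m_c$ be the number of $u\in N(v)$ with $c\in L_X(u)$, and put $M=\sum_c m_c$. By (1), $M\ge d(v)(k-D)\ge0.24k^2$. Therefore
$$\frac M{k-1}-1\ge0.24(k+1)-1\ge0.05k .$$
Since $m_{X(v)}=0$, the Cauchy–Schwarz inequality gives
$$\sum_{\substack{u,w\in N(v)\\ u\ne w}}|L_X(u)\cap L_X(w)|=\sum_c m_c(m_c-1)\ge M\Big(\frac M{k-1}-1\Big)\ge0.012\,k^3 .$$
The non-adjacent ordered pairs contribute $T$ to the left side. There are $\sum_{u\in N(v)}r_{uv}$ adjacent ordered pairs, and each contributes at most $k$. □

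## 4 Calculations

Call an edge $uv$ *heavy* if $r_{uv}\ge k/500$. Put $\sigma_{uv}=r_{uv}/(12k)$ if $uv$ is heavy, and $\sigma_{uv}=0$ otherwise. Every edge then satisfies
$$\frac{r_{uv}}{12k}-\frac1{6000}\le\sigma_{uv}\le\frac1{12}. \tag{5}$$
Say that an edge $uv$ is *linked* in $(X,Y)$ if both its ends lie in $X\oplus Y$ and at least one of $X(u)=Y(v)$, $Y(u)=X(v)$ holds.

We apply Lemma 1 with arcs of two types. For each vertex $v$, there is an arc from $X$ to $Y$ in the following situations.

**Type (i)** $X\oplus Y=\{v\}$. The length is $\ell=1-\varphi_v(X)$.

**Type (ii)** $X\oplus Y=\{u,v\}$, where $uv$ is a heavy edge which is linked in $(X,Y)$. The length is $\ell=2-\varphi_v(X)-\sigma_{uv}$.

All lengths lie in $[\frac12,2]$. The resulting distance $\rho$ satisfies
$$\rho(X,Y)\le\begin{cases}H(X,Y)&\text{for all }X,Y,\\ H(X,Y)-\varphi_v(X)&\text{if }v\in X\oplus Y,\\ H(X,Y)-\varphi_v(X)-\sigma_{uv}&\text{if }uv\text{ is linked in }(X,Y).\end{cases} \tag{6}$$
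For the first bound, correct the disagreements one at a time along arcs of type (i). For the second, correct $v$ first. For the third, begin with an arc of type (ii) if $uv$ is heavy; otherwise $\sigma_{uv}=0$ and the second bound applies.

We shall show that, for every arc, the coupling of Section 3 satisfies
$$kn\big(\mathbf E[\rho(X',Y')]-\ell\big)\le-\frac{k}{2500}. \tag{7}$$
Below, $R$ and $T$ refer to the vertex $v$ and the colouring $X$.

### 4.1 Type (i): one disagreement

By (2), we have $b(u)\le1$ for $u\in N(v)$, and $b$ vanishes elsewhere. After a bad choice at $u$, we have $H^*=2$, and $X'(u)=Y(v)$ or $Y'(u)=X(v)$. Either $uv$ is now linked, or the copies still agree at $u$, in which case $H(X',Y')=1\le H^*-\sigma_{uv}$. Hence (6) gives, for every choice $(z,c)$,
$$\rho(X',Y')\le H^*-\varphi_v(X')\mathbf 1[z\ne v]-\sum_{u\in N(v)}\sigma_{uv}\mathbf 1[z=u\text{ and }(z,c)\text{ is bad}] .$$
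Taking expectations, and using Lemmas 2 and 3 together with (3), we obtain
$$\begin{aligned}
kn\big(\mathbf E[\rho(X',Y')]-\ell\big)&\le\sum_{u\in N(v)}b(u)(1-\sigma_{uv})-\big(k-d(v)+R\big)+R-\frac T{12k^2}\\
&\le 2d(v)-k-\sum_{u\in N(v)}\sigma_{uv}-\frac T{12k^2}.
\end{aligned}$$
If $d(v)\le0.49k$, this is at most $-0.02k$. Otherwise, by (5), Lemma 4 and (1), it is at most
$$2D-k+\frac D{6000}-\frac{0.012k^3}{12k^2}\ \le\ \Big(\frac1{1999}+\frac{0.501}{6000}-\frac1{1000}\Big)k\ <\ -\frac k{2500}.$$
So (7) holds for arcs of type (i).

### 4.2 Type (ii): two linked disagreements

One colour appears on $\{u,v\}$ in both $X$ and $Y$. For a common neighbour $y$ of $u$ and $v$, this colour lies in neither $L_X(y)$ nor $L_Y(y)$. Each copy has at most one other colour on $\{u,v\}$, so $b(y)\le1$. This is one less than the bound (2). Summing over all vertices gives
$$\sum_{y\in V} b(y)\le d(u)+d(v)-r_{uv}\le 2D-r_{uv}.$$
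The edge $uv$ stays linked unless one of its ends is chosen. Hence (6) gives
$$\rho(X',Y')\le H^*-\varphi_v(X')\mathbf 1[z\ne v]-\sigma_{uv}\mathbf 1[z\notin\{u,v\}].$$
There are $2k$ choices with $z\in\{u,v\}$. Using Lemmas 2 and 3 with (3), and discarding the term in $T$, we obtain
$$\begin{aligned}
kn\big(\mathbf E[\rho(X',Y')]-\ell\big)&\le(2D-r_{uv})-(k-D)-(k-D+R)+R+2k\sigma_{uv}\\
&=2(2D-k)-\tfrac56r_{uv}\\
&\le\Big(\frac2{1999}-\frac1{600}\Big)k\ <\ -\frac k{2500}.
\end{aligned}$$
The last line uses (1) and $r_{uv}\ge k/500$. So (7) holds for arcs of type (ii).

## 5 Synthesis

The arcs of Section 4 have lengths in $[\frac12,2]$, and $\rho(X,Y)\le H(X,Y)\le n$ by (6). By (7), every arc satisfies
$$\mathbf E[\rho(X',Y')]\le\ell-\frac1{2500n}.$$
Lemma 1, with $\alpha=1/(2500n)$, now gives
$$\tau(\varepsilon)\le\left\lceil5000\,n\log(2n/\varepsilon)\right\rceil,$$
which is Theorem 1. □
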